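# Where a Bandit Policy Can Beat √T Regret on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the logistic bandit whose arms form the unit sphere of $\mathbb R^n$, and ask at which preference vectors a single policy can have regret of smaller order than $\sqrt T$. For $0<a<1/2$, we show that regret $O(T^a)$ is attainable throughout a set if and only if the set is covered by countably many compact pieces, on each of which the direction of the vector is a $(1-a)$-Hölder function of its length. We also give an exact criterion for regret $o(\sqrt T)$. The largest dimension of a set with regret $O(T^a)$ is $1+a$ for $n=2$ and $1/(1-a)$ for all $n\ge3$. No policy has regret $o(\sqrt T)$ on a set of dimension above 2, however large $n$ is. Finally, among vectors of bounded length, those with asymptotic regret at most $A\sqrt T$ form a set of dimension $O(1+A)$, and this order is attained.

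## I. INTRODUCTION

### A. Motivation

Jiang and Srikant [1] studied bandits with binary rewards, where the chance of success is a logistic function of the inner product between an arm and an unknown preference vector $z$. With finitely many arms, their Two-Phase Algorithm has regret $O(h(T))$ for any prescribed $h\in\omega(\log T)$. With the unit sphere as the arm set it has regret $O(\sqrt T)$, and they conjectured a matching lower bound.

Both guarantees concern a fixed $z$ as $T$ grows. In that sense the lower bound must have exceptions, since a policy that always pulls the same arm has no regret along a whole ray. We ask what the set of exceptions can be.

The answer comes from the observations that the Two-Phase Algorithm discards. Its exploitation pulls are close to the best arm, so their rewards measure the *length* of $z$ to accuracy about $T^{-1/2}$ at no extra cost. If $z$ lies on a curve along which the length determines the direction, these rewards also locate the best arm. A nearly logarithmic amount of exploration is enough to choose among countably many such curves.

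We prove that this mechanism accounts for every set on which $\sqrt T$ can be beaten (Theorem III.7). The largest possible dimensions of such sets follow (Corollary III.8):

| Regret at every point of the set | $n=2$ | $n\ge3$ |
|---|---|---|
| $O(h(T))$, where $h\in\omega(\log T)$ and $h(T)=T^{o(1)}$ | $1$ | $1$ |
| $O(T^a)$, where $0<a<1/2$ | $1+a$ | $1/(1-a)$ |
| $o(\sqrt T)$ | $3/2$ | $2$ |

At regret $O(\sqrt T)$ the dimension jumps to $n$. Theorem IV.2 shows that the constant in front of $\sqrt T$ fills in this jump linearly.

### B. Model

Let $n\ge2$, and let the arm set be the unit sphere $S^{n-1}$. At timestep $t$ a policy pulls an arm $C_t$ and receives
$$X_t\sim\mathrm{Ber}\big(f(C_t^\top z)\big),\qquad f(x)=\frac1{1+e^{-x}}.$$
The arm $C_t$ is a measurable function of the earlier rewards and an independent random seed. The policy is not given a horizon.

Every policy has zero regret at $z=0$, so we assume $z\ne0$ throughout. We write $z=rv$ with $r=\|z\|$, and likewise $z'=r'v'$. The best arm is $v$, and the expected total regret is
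$$R_T(z)=E_z\sum_{t=1}^T\big(f(r)-f(C_t^\top z)\big).$$
It is easier to work with
$$\Delta_z(u)=r-u^\top z=\frac r2\|u-v\|^2,\qquad D_T(z)=E_z\sum_{t=1}^T\Delta_z(C_t).$$
By the mean value theorem,
$$f'(r)\,D_T(z)\le R_T(z)\le \tfrac14D_T(z).\tag{1}$$
For a fixed seed, $D_T(z)$ is a finite sum of continuous functions of $z$. Hence $D_T$ is continuous by dominated convergence. As in [1], asymptotic notation refers to a fixed $z$, and implied constants may depend on it.

A **spiral** is a nonempty compact set $\Gamma\subset\mathbb R^n\setminus\{0\}$ with at most one point of each length. It need not be connected. By compactness, the direction is a continuous function of the length on $\Gamma$. We call a spiral

- **$\alpha$-Hölder** if, for some $H$, $\|v'-v\|\le H|r'-r|^\alpha$ for all $z,z'\in\Gamma$;
- **flat at $z\in\Gamma$** if $\|v'-v\|^2=o(|r'-r|)$ as $z'\to z$ in $\Gamma$ (which holds vacuously at isolated points);
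- **tame** if $r\|v'-v\|^2\le\frac14|r'-r|$ for all $z,z'\in\Gamma$.

An $\alpha$-Hölder spiral with $\alpha>1/2$ is flat at all of its points.

We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension. Both are monotone and stable under countable unions. Also, $\dim_H\le\dim_P$, and $\dim_P$ is at most the upper box dimension [2].

### C. Prior Work

For Gaussian linear rewards on the sphere, Rusmevichientong and Tsitsiklis [3] proved an $\Omega(n\sqrt T)$ lower bound on the regret averaged over a prior. Abeille *et al.* [4] treated the logistic model. They showed that for each $z$ and large $T$, some vector near $z$ has regret of order $n\sqrt T$, up to a factor depending on $\|z\|$. Zhang *et al.* [5] proved a local bound of this kind for linear bandits on ellipsoids, with universal constants and a matching policy. Wang [6] obtained $O(n\sqrt T)$ for linear bandits on every compact arm set in the unit ball. Banerjee *et al.* [7] showed that a uniform $O(\sqrt T)$ guarantee on the sphere forces order $\sqrt T$ exploration in every direction. The regret lower bounds here either average over $z$ or let the hard vector depend on $T$. They do not identify the fixed vectors at which a policy can do better.

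The closest work on fixed instances is by Kleinberg and Slivkins [8]. For Lipschitz bandits on a compact metric space, they showed that every rate in $\omega(\log T)$ is attainable if the space is countable, and that no rate in $o(\sqrt T)$ is attainable otherwise. Their lower bound finds a hard instance among all Lipschitz reward functions. We work within an $n$-parameter family and determine the possible sets of easy instances. Corollary IV.3 compares the two settings.

It is known that exploitation can identify a single unknown scalar. See Mersereau *et al.* [9], the well-separated pricing model of Broder and Rusmevichientong [10], and the Hölder model of Atan *et al.* [11]. Our algorithm uses that idea on each spiral. Its rule for choosing a spiral, which takes the first plausible member of a list, follows Cover [12].

Our question is a bandit analogue of superefficiency in estimation, where Le Cam [13] showed that the exceptional set has measure zero. Lemma III.5 is a change-of-measure argument in the manner of Lai and Robbins [14], used asymmetrically as in Brown and Low [15]. Lemma IV.1 compares information with the movement of a posterior mean, an idea familiar from Russo and Van Roy [16] and from Eldan's stochastic localization [17]. To our knowledge, the characterizations and dimension bounds below are new.

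## II. SPIRAL ALGORITHM

From $N$ pulls of an arm $u$ with $q$ successes, we estimate $u^\top z$ by
$$f^{-1}\Big(\frac{q+1}{N+2}\Big)=\log\frac{q+1}{N-q+1}.\tag{2}$$
Applying (2) to each standard basis vector $e_1,\dots,e_n$ gives an estimate of $z$.

The algorithm takes a countable, possibly finite or empty, list of tame spirals $\Gamma_1,\Gamma_2,\dots$. It also takes nondecreasing integers $M_l$ with $1\le M_l\le l^2$ and $M_l/l\to\infty$. Put $\gamma_l=(l/M_l)^{1/4}$, so that $\gamma_l\to0$.

**Algorithm 1 (Spiral Algorithm).** Set $\hat r_0=1$. In epoch $l=1,2,\dots$, do the following.

1. *Phase 1.* Bring the total number of Phase 1 pulls of each $e_i$ up to $M_l$. Let $\hat z_l$ be the estimate from all of these pulls.
2. *Selection.* Look for the least $j\le l$ with $\mathrm{dist}(\hat z_l,\Gamma_j)\le\gamma_l$.
   - If there is one, take the point of $\Gamma_j$ whose length is nearest to $\hat r_{l-1}$, preferring the shorter in a tie. Call its length $r_l$ and its direction $u_l$.
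   - Otherwise, *fall back*: pull each $e_i$ another $2^l$ times, form an estimate $\tilde z_l$ from these pulls alone, and set $u_l=\tilde z_l/\|\tilde z_l\|$ (or $e_1$ if $\tilde z_l=0$).
3. *Phase 2.* Pull $u_l$ exactly $4^l$ times. Let $\hat r_l$ be the estimate (2) from these pulls.

The epoch structure and the fixed exploration basis come from [1]. Here Phase 1 only has to recognize the right spiral, and Phase 2 supplies the position along it. Since $\hat r_l$ estimates $r-\Delta_z(u_l)$ rather than $r$, an error in one epoch biases the next. Tameness makes this feedback a contraction.

## III. ANALYSIS, REGRET BELOW $\sqrt T$

### A. Upper-bound Results

**Lemma III.1.** Let $|x|\le B$, and let $\hat x$ be the estimate (2) from $N$ independent $\mathrm{Ber}(f(x))$ rewards. There are $k_1,k_2>0$, depending only on $B$, such that
$$P(|\hat x-x|>s)\le6e^{-k_1Ns^2}\quad(0<s\le1),\qquad E(\hat x-x)^2\le k_2/N.$$

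Proof: Put $y=sf'(B+1)\le1/4$. If $|\hat x-x|>s$, then $|f(\hat x)-f(x)|>y$, and so $|q/N-f(x)|>y-1/N$. By Hoeffding's inequality, this has probability at most $2e^{-2Ny^2+4y}\le6e^{-2Ny^2}$. For the second claim, integrate this tail over $(0,1]$, and use $|\hat x-x|\le B+\log(N+1)$ on the event $|\hat x-x|>1$. □

**Lemma III.2.** The points at which a spiral $\Gamma$ is flat are covered by countably many tame spirals contained in $\Gamma$.

Proof: Let $\Gamma^k$ consist of those $z\in\Gamma$ such that $r\|v'-v\|^2\le\frac14|r'-r|$ for every $z'\in\Gamma$ with $|r'-r|<1/k$. Each $\Gamma^k$ is closed, and every flat point belongs to some $\Gamma^k$. Cut $\Gamma^k$ into finitely many pieces by restricting $r$ to closed intervals of length $1/(2k)$. The nonempty pieces are tame. □

Call epoch $l$ *good* if $\|\hat z_l-z\|\le\gamma_l$, and denote this event by $G_l$. Since $M_l\gamma_l^2/l\to\infty$, Lemma III.1 gives, for large $l$,
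$$P(G_l^c)\le6n\exp(-k_1M_l\gamma_l^2/n)=O(4^{-l}).\tag{3}$$

**Lemma III.3.** Suppose $z$ belongs to a spiral on the list, and let $\Gamma$ be the first such spiral. For all large $l$, the algorithm selects $\Gamma$ on the event $G_l$, and
$$E\big[(r_l-r)^2;\,G_l\big]=O(4^{-l}).$$

Proof: The spirals preceding $\Gamma$ are finitely many compact sets that miss $z$. Their distance from $z$ eventually exceeds $2\gamma_l$. This proves the first claim.

For such $l$, work on $G_l$. Since $r$ is one of the lengths occurring in $\Gamma$,
$$|r_l-r|\le2|\hat r_{l-1}-r|.\tag{4}$$
Tameness then gives
$$\Delta_z(u_l)\le\tfrac18|r_l-r|\le\tfrac14|\hat r_{l-1}-r|.$$
On $G_l^c$ we still have $\Delta_z(u_l)\le2r$. Now write
$$\hat r_l-r=(\hat r_l-u_l^\top z)-\Delta_z(u_l),$$
and put $\epsilon_l=(E(\hat r_l-r)^2)^{1/2}$, which is finite. Apply Lemma III.1 conditionally on the history before Phase 2. With Minkowski's inequality and (3), this yields
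$$\epsilon_l\le\tfrac14\epsilon_{l-1}+O(2^{-l}).$$
Thus $2^l\epsilon_l$ is bounded, and (4) finishes the proof. □

**Theorem III.4.** Suppose a set $F$ is covered by countably many spirals. There is a policy with the following guarantee at every $z\in F$.

(a) If the spirals are $(1-a)$-Hölder, with $0<a<1/2$, then $R_T(z)=O(T^a)$.

(b) If each spiral is flat at every point of $F$ that it contains, then $R_T(z)=o(\sqrt T)$.

(c) If the spirals are 1-Hölder and $h\in\omega(\log T)$ is prescribed, then $R_T(z)=O(h(T))$.

In each case, the same policy has $R_T(z)=O(\sqrt T)$ at every $z$ outside the closure $\overline F$.

Proof: Intersect each spiral with $\overline F$ and apply Lemma III.2. This gives a list of tame spirals inside $\overline F$ that covers $F$. Hölder continuity and flatness pass to subsets, so the new list satisfies the same hypothesis. Run the Spiral Algorithm on it. In (a) and (b), take $M_l=l^2$. In (c), take
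$$M_l=\max\Big\{1,\ \min\Big\{l^2,\ \Big\lfloor\inf_{T\ge4^{l-1}}h(T)\Big\rfloor\Big\}\Big\}.$$

At most $L=1+\lfloor\log_4T\rfloor$ epochs begin by time $T$. Their Phase 1 pulls contribute $O(M_L)$ to $D_T(z)$. This is $O(\log^2T)$ in all cases, and $O(h(T))$ in case (c). By (3), the remaining pulls in epochs that are not good contribute
$$\sum_{l\le L}2r(n2^l+4^l)P(G_l^c)=O(L).$$

Let $z\in F$. The finitely many epochs before Lemma III.3 applies contribute $O(1)$. It remains to sum $4^lE[\Delta_z(u_l);G_l]$ over the later epochs.

If $\Gamma$ is $\alpha$-Hölder with $\alpha\le1$, then $\Delta_z(u_l)\le\frac r2H^2|r_l-r|^{2\alpha}$ on $G_l$. By Lemma III.3 and Jensen's inequality, the $l$th term is $O(4^{(1-\alpha)l})$. The sum is $O(T^a)$ when $\alpha=1-a$, and $O(\log T)$ when $\alpha=1$.

If $\Gamma$ is flat at $z$, then for each $\varepsilon>0$ there is $k_\varepsilon$ such that
$$\Delta_z(v')\le\varepsilon|r'-r|+k_\varepsilon|r'-r|^2\qquad\text{for all }z'\in\Gamma.$$
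The sum is then at most $\varepsilon\,O(2^L)+k_\varepsilon O(L)$, with implied constants independent of $\varepsilon$. Since $2^L\le2\sqrt T$, it is $o(\sqrt T)$.

Finally, let $z\notin\overline F$. Every sufficiently late good epoch falls back. After a fallback, $\|u_l-v\|\le2\|\tilde z_l-z\|/r$, so the conditional mean of $\Delta_z(u_l)$ is at most $2nk_22^{-l}/r$. The fallback and Phase 2 pulls therefore contribute at most
$$(2r+2k_2/r)\,n2^l\tag{5}$$
in epoch $l$, and these terms sum to $O(\sqrt T)$. Inequality (1) transfers all the bounds to $R_T$. □

### B. Lower-bound Results

Now fix an arbitrary policy. For two vectors $z=rv$ and $z'=r'v'$, write
$$\eta=|r'-r|,\qquad\delta=\|v'-v\|.$$
We will use the identities
$$v^\top(z'-z)=r'-r-\tfrac12r'\delta^2,\qquad\|z'-z\|^2=\eta^2+rr'\delta^2.\tag{6}$$
Since $f'\le1/4$, the Bernoulli divergence satisfies
$$\mathrm{kl}(f(x),f(y))\le(x-y)^2/8.\tag{7}$$

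**Lemma III.5.** If $\delta>0$ and $D_T(z)\le Tr\delta^2/32$, then
$$D_T(z')\ge\frac{Tr'\delta^2}{64}\,e^{-\Psi},\qquad\text{where}\quad\Psi=\frac T2\big(v^\top(z'-z)\big)^2+\frac{\|z'-z\|^2}{r}D_T(z).$$

Proof: Put $w=z'-z$. Writing an arm as $u=v+(u-v)$ gives
$$(u^\top w)^2\le2(v^\top w)^2+4\|w\|^2\Delta_z(u)/r.$$
By (7) and the chain rule, the laws of the first $T$ timesteps satisfy $\mathrm{KL}(P_z\|P_{z'})\le\Psi/2$.

Let $\mathcal E$ be the event that at least $T/2$ pulls lie within distance $\delta/2$ of $v$. Such pulls are at distance at least $\delta/2$ from $v'$. Hence
$$D_T(z)\ge\frac{Tr\delta^2}{16}P_z(\mathcal E^c),\qquad D_T(z')\ge\frac{Tr'\delta^2}{16}P_{z'}(\mathcal E).$$
The first inequality gives $P_z(\mathcal E)\ge1/2$. By data processing,
$$\frac\Psi2\ge\mathrm{kl}\big(P_z(\mathcal E),P_{z'}(\mathcal E)\big)\ge\frac12\log\frac1{P_{z'}(\mathcal E)}-\log2.$$
Thus $P_{z'}(\mathcal E)\ge e^{-\Psi}/4$, and the second inequality gives the result. □

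For $A>0$ and an integer $N\ge1$, define the compact set
$$K(A,N)=\big\{z:\ 1/N\le\|z\|\le N,\ \ D_T(z)\le A\sqrt T\text{ for all }T\ge N\big\}.$$
A **cell** of $K(A,N)$ is a nonempty compact subset in which every ordered pair $z,z'$ satisfies
$$\eta\le\min\{r/2,\,1/N\},\qquad r\delta^2\le1/N.$$
By compactness, $K(A,N)$ is a finite union of cells. Put $A_0=10^{-6}$.

**Lemma III.6.** Every cell $Q$ of $K(A_0,N)$ is a $\frac12$-Hölder spiral, and is flat at each of its points where $D_T=o(\sqrt T)$. Moreover, any distinct $z,z'\in Q$ satisfy
$$r\delta^2\le128e^8\,\frac{\max\{D_T(z),D_T(z')\}}{T}\qquad\text{at }T=\lceil\eta^{-2}\rceil.\tag{8}$$

Proof: Take $z,z'\in Q$ with $\delta>0$, and put $s=r\delta^2$. Since $r/2\le r'\le2r$, (6) gives
$$|v^\top(z'-z)|\le\eta+s,\qquad\|z'-z\|^2/r\le2(\eta+s).$$
Suppose $T\ge N$ and $y:=(\eta+s)\sqrt T\ge1$. Then $\Psi\le y^2/2+2A_0y\le y^2$, and Lemma III.5 gives
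$$D_T(z)\le\frac{Ts}{32}\quad\Longrightarrow\quad D_T(z')\ge\frac{Ts}{128}\,e^{-T(\eta+s)^2}.\tag{9}$$

First take $T=\lceil s^{-2}\rceil$. Then $T\ge N$ and $1\le Ts^2\le2$. The premise of (9) holds, because $D_T(z)\le A_0\sqrt T\le A_0Ts$. Therefore
$$\frac{D_T(z')}{\sqrt T}\ge\frac1{128}\exp\Big(-2\big(1+\eta/s\big)^2\Big).\tag{10}$$
The left side is at most $A_0<e^{-8}/128$, so $\eta>s$. Thus $r\delta^2\le\eta$ for all pairs in $Q$. Since $r\ge1/N$, the cell is a $\frac12$-Hölder spiral.

Next fix $z'\in Q$ with $D_T(z')=o(\sqrt T)$, and let $z\to z'$ through points of $Q$ with $\delta>0$. Then $\lceil s^{-2}\rceil\to\infty$, so the left side of (10) tends to zero. Hence $\eta/s\to\infty$, which is flatness at $z'$.

Finally, (8) is trivial if $\delta=0$. Otherwise take $T=\lceil\eta^{-2}\rceil\ge N$. Since $s<\eta\le1$, we have $1\le T(\eta+s)^2\le8$. By (9), either $D_T(z)>Ts/32$ or $D_T(z')\ge Tse^{-8}/128$. Each alternative implies (8). □

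**Theorem III.7.** Let $F\subseteq\mathbb R^n\setminus\{0\}$ be any set, and let $0<a<1/2$.

(a) Some policy has $R_T(z)=O(T^a)$ at every $z\in F$ if and only if $F$ is covered by countably many $(1-a)$-Hölder spirals.

(b) Some policy has $R_T(z)=o(\sqrt T)$ at every $z\in F$ if and only if $F$ is covered by countably many spirals, each of which is flat at every point of $F$ that it contains.

Proof: Sufficiency is Theorem III.4. For necessity, (1) lets us replace $R_T$ by $D_T$.

In (b), we have $F\subseteq\bigcup_NK(A_0,N)$. Split each of these sets into finitely many cells and apply Lemma III.6.

In (a), $F$ is covered by the compact sets
$$F_j=\big\{z:\ 1/j\le\|z\|\le j,\ \ D_T(z)\le jT^a\text{ for all }T\ge1\big\},\qquad j\ge1.$$
Since $a<1/2$, each $F_j$ lies in some $K(A_0,N)$, and is therefore a finite union of cells of that set. On each such cell, (8) gives
$$r\delta^2\le128e^8j\,\lceil\eta^{-2}\rceil^{a-1}\le128e^8j\,\eta^{2(1-a)}.$$
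So the cell is a $(1-a)$-Hölder spiral. □

For $0<a\le1/2$, define
$$d_n(a)=\min\Big\{\frac1{1-a},\ 1+(n-1)a\Big\}=\begin{cases}1+a,&n=2,\\[2pt] 1/(1-a),&n\ge3.\end{cases}$$

**Corollary III.8.** For every policy and every $0<a<1/2$,
$$\dim_P\{z:R_T(z)=O(T^a)\}\le d_n(a),\qquad\dim_P\{z:R_T(z)=o(\sqrt T)\}\le d_n(1/2).$$
Each bound is attained, even in Hausdorff dimension, by a policy that also has regret $O(\sqrt T)$ at every $z$.

Proof: Let $0<a\le1/2$ and $\alpha=1-a$. Cut an $\alpha$-Hölder spiral into $O(1/\eta)$ pieces, on each of which the length varies by at most $\eta$. Each piece has diameter $O(\eta^\alpha)$. Each is also covered by $O(\eta^{-(n-1)a})$ balls of radius $O(\eta)$. These two covers bound the upper box dimension by $d_n(a)$. The upper bounds now follow from Theorem III.7(a) and Lemma III.6.

For attainment we use the following fact [18]. Almost surely, a fractional Brownian path $[0,1]\to\mathbb R^k$ with independent coordinates and index $\beta\in(0,1)$ is Hölder of every order below $\beta$, and its graph has Hausdorff dimension $\min\{1/\beta,\,1+k(1-\beta)\}$.

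Take such paths with $k=n-1$ and indices $\beta_j$ decreasing strictly to $\alpha$. Subtract an affine function from the $j$th path so that it vanishes at both endpoints. Move it affinely to the interval $I_j=[1+2^{-j},1+2^{1-j}]$, and scale its values so that its $\alpha$-Hölder constant is at most $2^{-j}$. These operations preserve the dimension of its graph.

Join the paths into one function $y$ on $[1,2]$, with $y(1)=0$. Then $y$ is $\alpha$-Hölder, $\|y\|\le1/2$, and its graph has Hausdorff dimension $d_n(a)$. The set
$$\Gamma=\Big\{r\big(y(r),\sqrt{1-\|y(r)\|^2}\big):\ 1\le r\le2\Big\}$$
is a bi-Lipschitz image of that graph, and is an $\alpha$-Hölder spiral.

This spiral is flat everywhere, even when $\alpha=1/2$. Near any $r>1$, the function $y$ is Hölder of some order above $1/2$. At $r=1$, flatness follows from $\|y(r)\|\le r-1$. Now apply Theorem III.4 to the closed set $F=\Gamma$. □

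The first row of the table in Section I.A follows by letting $a\to0$ in the upper bound, and by applying Theorem III.4(c) to a segment of a ray.

The next corollary shows that two restrictions in Theorem III.4 are needed if the $O(\sqrt T)$ guarantee is to be kept. The rate $h$ cannot be lowered to $\log T$, and the guarantee cannot in general extend to all of $\overline F$.

**Corollary III.9.** Suppose a policy has regret $O(\sqrt T)$ at every $z$. Then $R_T(z)/\log T\to\infty$ at every $z\ne0$, and the set where $R_T(z)=o(\sqrt T)$ is nowhere dense.

Proof: Take $z'=z+w$ with $0\ne w\perp z$, so that $\Psi=\|w\|^2D_T(z)/r$. For fixed $w$, Lemma III.5 shows that at each $T$, either $D_T(z)>Tr\delta^2/32$ or $\Psi\ge\frac12\log T-O(1)$. Hence $\liminf D_T(z)/\log T\ge r/(2\|w\|^2)$. Letting $w\to0$ proves the first claim.

By Baire's theorem, the interiors of the closed sets $\{z:D_T(z)\le j\sqrt T\text{ for all }T\}$, $j\ge1$, have dense union. Suppose $z$ lies in the $j$th interior and $D_T(z)=o(\sqrt T)$. Choose $\|w\|^2=128jr/\sqrt T$. Then $r'\to r$, $Tr\delta^2\sim128j\sqrt T$ and $\Psi\to0$. Lemma III.5 gives $D_T(z')\ge(2j-o(1))\sqrt T$. This is impossible, because $z'$ lies in the $j$th set for large $T$. □

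## IV. ANALYSIS, REGRET OF ORDER $\sqrt T$

### A. Dimension Bounds

When $A$ is large, a cell of $K(A,N)$ need not be a spiral, and comparing two vectors is no longer enough. We compare many nearby vectors at once. Small regret lets an observer identify the true one from the arms pulled. It also keeps those arms close together, which limits the information in the rewards.

**Lemma IV.1.** Let $A\ge1$, and let $Q$ be a cell of $K(A,N)$ whose points have length at most $B$. Let $\bar r$ be the least length in $Q$, and let $0<\sigma^2\le\min\{\bar r,1/N\}$. Suppose that $z_i=r_iv_i\in Q$, $1\le i\le m$, satisfy
$$|r_i-r_j|\le\sigma^2,\qquad\sigma/2<\sqrt{\bar r}\,\|v_i-v_j\|\le2\sigma\qquad(i\ne j).$$
Then $\log m\le k_3A/f'(B)$, where $k_3$ is an absolute constant.

Proof: All lengths in $Q$ lie in $[\bar r,2\bar r]$. Draw $J$ uniformly from $\{1,\dots,m\}$, and run the policy on $Z=z_J$ for
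$$T=\lceil(64A)^2\sigma^{-4}\rceil\ge N$$
timesteps. The definition of $K(A,N)$ gives
$$\bar r\sum_{t=1}^TE\|C_t-v_J\|^2\le2A\sqrt T.\tag{11}$$
Let $\mathcal F_t$ be generated by the seed and the first $t$ rewards, and let $I$ be the mutual information between $J$ and $\mathcal F_T$.

*Information needed.* By (11) and convexity, the average arm $\bar C=T^{-1}\sum_tC_t$ satisfies $\bar rE\|\bar C-v_J\|^2\le\sigma^2/32$. With probability at least $1/2$, therefore, $\sqrt{\bar r}\|\bar C-v_J\|\le\sigma/4$. On this event the direction $v_i$ nearest to $\bar C$ is $v_J$. Fano's inequality gives
$$\log m\le2I+2\log2.\tag{12}$$

*Information available.* Put $W_t=C_t^\top Z$ and $s_t=\mathrm{Var}(W_t\mid\mathcal F_{t-1})$. Mutual information is at most the mean divergence to any fixed reference law. Apply this conditionally on $\mathcal F_{t-1}$, with reference law $\mathrm{Ber}(f(E[W_t\mid\mathcal F_{t-1}]))$. By (7) and the chain rule,
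$$I\le\frac18\sum_{t=1}^TEs_t.\tag{13}$$

To bound this sum, define vectors in $\mathbb R^{1+n}$ by
$$Y=\Big(\frac{v_1^\top(Z-z_1)}{\sigma^2},\ \frac{Z-z_1}{\sigma\sqrt{\bar r}}\Big),\qquad b_t=\big(\sigma^2,\ \sigma\sqrt{\bar r}\,(C_t-v_1)\big).$$
Then $W_t=C_t^\top z_1+b_t^\top Y$, and both $C_t$ and $b_t$ are $\mathcal F_{t-1}$-measurable. By (6),
$$|v_1^\top(Z-z_1)|\le5\sigma^2,\qquad\|Z-z_1\|^2\le\sigma^4+16\bar r\sigma^2\le17\bar r\sigma^2.$$
Hence $\|Y\|^2\le42$. Using $\|C_t-v_1\|^2\le2\|C_t-v_J\|^2+2\|v_J-v_1\|^2$ and (11), we also have
$$\sum_{t=1}^TE\|b_t\|^2\le9T\sigma^4+4A\sigma^2\sqrt T\le k_4A^2\tag{14}$$
for an absolute constant $k_4$.

Let $Y_t=E[Y\mid\mathcal F_t]$. Since $|W_t|\le B$ and $f'\ge f'(B)$ on $[-B,B]$,
$$\begin{aligned}
f'(B)s_t&\le\mathrm{Cov}\big(W_t,f(W_t)\mid\mathcal F_{t-1}\big)\\
&=\mathrm{Cov}\big(W_t,X_t\mid\mathcal F_{t-1}\big)\\
&=b_t^\top E\big[(Y_t-Y_{t-1})X_t\mid\mathcal F_{t-1}\big]\\
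&\le\|b_t\|\,E\big[\|Y_t-Y_{t-1}\|\mid\mathcal F_{t-1}\big].
\end{aligned}$$
Martingale increments are orthogonal, so $\sum_tE\|Y_t-Y_{t-1}\|^2\le42$. By Cauchy–Schwarz and (14),
$$f'(B)\sum_{t=1}^TEs_t\le\sqrt{42k_4}\,A.$$
Combining this with (12) and (13) proves the lemma. □

**Theorem IV.2.** For each $B>0$ there is a constant $c_B$, independent of $n$, such that for every policy and every $A\ge0$,
$$\dim_P\Big\{z:\ \|z\|\le B,\ \limsup_{T\to\infty}\frac{R_T(z)}{\sqrt T}\le A\Big\}\le2+c_BA.$$
Conversely, for $0<b<B$ there is a constant $c_{b,B}$, independent of $n$, with the following property. For each integer $1\le p\le n$, some policy has $R_T(z)\le c_{b,B}\,p\sqrt T$ for all $T$ and all $z$ in a $p$-dimensional subspace with $b\le\|z\|\le B$.

Proof: Put $A_1=A/f'(B)$. By (1), every point of the set has $\limsup D_T(z)/\sqrt T\le A_1$. If $A_1<A_0$, Lemma III.6 covers the set by countably many $\frac12$-Hölder spirals, so its dimension is at most 2.

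Otherwise, put $A_2=A_1+1\le(1+1/A_0)A_1$. The set is covered by countably many cells $Q$ of the sets $K(A_2,N)$, with all lengths at most $B$. On such a cell, use the metric
$$\rho(z,z')=\max\big\{\sqrt{\bar r}\,\|v-v'\|,\ |r-r'|^{1/2}\big\}.$$

Consider a $\rho$-ball in $Q$ of radius $\sigma$, where $\sigma^2\le\min\{\bar r,1/N\}$. Choose in it a maximal set of points at mutual distances above $\sigma/2$. Their lengths lie in an interval of length $2\sigma^2$, which we divide into eight equal parts. Points within one part must be separated by their directions, so Lemma IV.1 applies to them. The ball is therefore covered by at most $8\exp(k_3A_2/f'(B))$ balls of radius $\sigma/2$ centered in $Q$.

Euclidean distance on $Q$ is at most a constant times $\rho$. Iterating the covering thus bounds the upper box dimension of $Q$ by
$$3+\frac{k_3A_2}{f'(B)\log2}\le c_BA,$$
where we used $1\le A_2\le(1+1/A_0)A/f'(B)$. Countable stability gives the first claim.

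For the converse, run the Spiral Algorithm with an empty list inside the span of $e_1,\dots,e_p$. Every epoch falls back. By (5), epoch $l$ contributes at most $2Bpl^2+(2B+2k_2/b)p2^l$ to $D_T(z)$. Sum over $l\le L$, and use $2^L\le2\sqrt T$ and (1). □

### B. Generalization to Subsets of the Sphere

The lower bounds also apply when only some unit vectors are available as arms.

**Corollary IV.3.** Let the arm set be any closed $U\subseteq S^{n-1}$. Fix a policy and a length $r>0$, which the policy may know. Then all but countably many $v\in U$ satisfy
$$\limsup_{T\to\infty}R_T(rv)/\sqrt T\ge A_0f'(r).$$
If $\dim_PU>2+c_rA$, then this upper limit exceeds $A$ for some $v\in U$.

Proof: A policy on $U$ is also a policy on the sphere, and its regret at $rv$ is the same in both problems when $v\in U$. If the displayed inequality fails, then $rv\in\bigcup_NK(A_0,N)$. By Lemma III.6, this union contains only countably many vectors of length $r$. The second claim follows from Theorem IV.2. □

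For uncountable closed subsets of the sphere, the $\sqrt T$ obstruction of [8] therefore already occurs within the logistic model, and at all but countably many of these preference vectors.

## V. CONCLUSIONS

We have determined the sets of preference vectors on which one policy can achieve regret $o(\sqrt T)$, or $O(T^a)$ for a given $0<a<1/2$. On such a set, after division into countably many pieces, the best arm must be a sufficiently regular function of the best expected reward. A two-phase policy that reads its exploitation rewards shows that this condition is also sufficient.

Consequently, for every policy, the $\Omega(\sqrt T)$ bound conjectured in [1] holds along an infinite sequence of horizons at every fixed vector outside a set of dimension at most 2. For bounded lengths, the stronger order $n\sqrt T$ holds in the same sense outside a set of dimension at most $2+n/2$.

One case remains open. Countable unions of Lipschitz spirals allow every rate in $\omega(\log T)$, and they have the largest dimension possible at those rates. We have not characterized all sets that allow every such rate.
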